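# Universality and Hardness of Observability in the Multi-Layer SIS Model with an Infrastructure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the layered networked susceptible-infected-water-susceptible (SIWS) model of Paré et al. under partial measurements of the population. The true initial state has a healthy population but, as in their observability theorem, the whole initial state is treated as unknown. First, we prove a universality theorem. Every nonempty compact semialgebraic subset of $[0,\infty)^d$ is, for some strongly connected network with $d+1$ resources, exactly the set of initial contamination levels of $d$ resources that are consistent with the curve $(1-e^{-t})/2$ measured at one node. Second, deciding local weak observability at a given state is hard for the universal theory of the reals, hence coNP-hard, even with two resources and one sensor. Third, the rank condition stated for this model as necessary and sufficient is not necessary, however many derivatives are used. Fourth, for odd $n\ge5$, a network with $n$ population nodes and $n-1$ sensors can need $2^{(n-1)/2}$ output derivatives to reveal which of two resources was contaminated. All these results are worst-case statements about specially constructed networks.

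## I. Introduction

Pathogens spread through shared infrastructure as well as through personal contact, and the infrastructure is often the harder part to monitor. Paré, Janson, Gracy, Liu, Sandberg and Johansson [1] introduced the layered networked SIWS model, which couples $n$ population nodes to $m$ resource nodes. They asked when infection measurements reveal the initial contamination.

For an initially healthy population, [1, Theorem 3] states that local weak observability is equivalent to full rank of a matrix built from output derivatives of order at most $n+m$. A simpler sufficient condition, [1, Proposition 6], needs at least $n$ sensors. Conditions suited to partial measurements are left open there.

Later work gives observability conditions and observers for related epidemic models [2], [3]. NP-hardness is known for selecting measurements to identify epidemic parameters [4] and for maximum-likelihood reconstruction of an SIS network [5]. In our problem the network and the sensors are both given. For general polynomial systems, *generic* local observability has a randomized polynomial-time test [6], and observability at a *given* state has algebraic characterizations [7], [8].

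For unrestricted polynomial systems, observability at a given state is plainly complicated, as the system $\dot u=0$, $y=p(u)$ shows. The SIWS model is far more rigid. Its output is linear, its couplings are nonnegative, its only nonlinearity is saturation, and all its nonzero trajectories converge to one equilibrium. One could therefore hope for a simple criterion. We show that, unless P = NP, no polynomial-time criterion exists. To our knowledge, no universality or hardness theorem was known for observability of a given SIS or SIWS network.

*Paper Contributions:* Every network that we construct satisfies the positivity and irreducibility assumptions of [1].

1. With one sensor, the states indistinguishable from a given state can encode an arbitrary system of quadratic equations. The consistent contamination levels can form any nonempty compact semialgebraic set in the nonnegative orthant; see Theorem 1 and Corollary 1.
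2. Deciding local weak observability at a given state with $x(0)=\mathbf 0$ is $\forall\mathbb R$-hard; see Theorem 2.
3. The necessity claim of [1, Theorem 3] fails at every order of differentiation; see Corollary 2. Its sufficiency claim is unaffected.
4. Pooling one pair of sensors can raise the required number of derivatives to $2^{(n-1)/2}$. This is optimal up to a logarithmic factor in the exponent; see Theorem 3.

Corollary 1 follows the pattern of Mnëv's universality theorem [9] and the "Picasso theorem" of [10]. Three standard ideas enter the proofs: homogenization to obtain hardness of isolated zeros [11], the shortest-relation argument of differential algebra (cf. [12]), and repeated squaring (cf. [13]). The new ingredients are an SIS subnetwork that squares a signal exactly, and a mechanism by which one sensor enforces arbitrarily many linear identities.

*Paper Organization:* Section II recalls the model and poses the problems. Section III describes the sets of indistinguishable states, and Section IV derives the lower bounds. Section V gives an example and Section VI concludes. The longer proofs are in the Appendix.

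*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$, $\mathbf 1$ for the all-zero and all-one vectors. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial systems with integer coefficients. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

## II. The Model

### A. The layered networked SIWS model

The state $z=(x,w)$ consists of the infected fractions and the pathogen concentrations. It lies in $\mathcal D=[0,1]^n\times[0,\infty)^m$ and evolves as

$$
\begin{aligned}
\dot x_i&=-\delta_ix_i+(1-x_i)f_i,\qquad f=Bx+B_ww,\\
\dot w&=(A_w-D_w)w+C_wx,\\
y&=Cx .
\end{aligned}\tag{1}
$$

We call the linear form $f_i$ the *force* on node $i$. Each row of $C$ is a *sensor*.

Two initial states are *indistinguishable* if their outputs agree near $t=0$. For states in $\mathcal D$, analyticity makes this equivalent to agreement for all $t\ge0$. Let $\mathcal I(z^*)$ be the set of states in $\mathcal D$ that are indistinguishable from $z^*$.

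The model is *locally weakly observable* at $z^*$ if $z^*$ is isolated in $\mathcal I(z^*)$. It is *locally weakly observable in $\mathbb R^{n+m}$* if $z^*$ remains isolated when states outside $\mathcal D$ are admitted. We treat both readings, since $x=\mathbf 0$ lies on the boundary of $\mathcal D$.

Let $\mathcal O_N(z)$ be the Jacobian of $z\mapsto(y(0),\dot y(0),\dots,y^{(N)}(0))$. If $\mathcal O_N(z^*)$ has rank $n+m$ for some $N$, then both properties hold [14].

### B. Problem Statements

For states $z^*=(\mathbf 0,w^*)$, we ask the following.

- (i) Which sets of contamination levels can be consistent with one measured curve?
- (ii) Can local weak observability be decided by a rank condition, or by any efficient test?
- (iii) How many output derivatives may be needed?

### C. Positivity Assumptions

**Assumption 1.** All $\delta_i$ are positive, and $D_w$ is a positive diagonal matrix. The matrices $B$, $B_w$, $C_w$ and the off-diagonal entries of $A_w$ are nonnegative, and $A_w$ has zero column sums. The matrix

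$$
B_f=\begin{bmatrix}B&B_w\\ C_w&A_w-\operatorname{diag}(A_w)\end{bmatrix}
$$

is irreducible.

Under this assumption $\mathcal D$ is positively invariant [1, Lemma 1].

## III. Analysis of the Indistinguishable States

### A. Full Measurements

We begin with an elementary observation, for comparison.

**Proposition 1.** *Let $C$ have full column rank, and put $F=A_w-D_w$. Then $(x,w)$ is indistinguishable from $(\mathbf 0,w^*)$ if and only if $x=\mathbf 0$ and $B_wF^j(w-w^*)=\mathbf 0$ for $0\le j<m$.*

*Proof:* Equal outputs mean equal population trajectories. The resource trajectories then differ by $e^{Ft}(w-w^*)$, and the population equations give $B_we^{Ft}(w-w^*)=\mathbf 0$ for small $t$. Conversely, if this identity holds, then adding $e^{Ft}(w-w^*)$ to the resource trajectory yields another solution. The Cayley–Hamilton theorem finishes the proof. □

Thus, with full measurements, $\mathcal I(z^*)$ is a polyhedron that linear algebra computes.

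### B. One Measured Node

Let $p=(p_1,\dots,p_r)$ be real polynomials of degree at most two in $u\in\mathbb R^k$, with $p(\mathbf 0)=\mathbf 0$. Let $\mu$ be the number of distinct quadratic monomials in them, and put

$$
V=\{u\in(-\tfrac12,\tfrac12)^k:\ p(u)=\mathbf 0\},\qquad U=V\cap[0,\tfrac13]^k .
$$

**Theorem 1.** *Let $d\ge1$, and let $\omega:\mathbb R^k\to\mathbb R^d$ be an affine map that is nonnegative on $U$. There exist a model satisfying Assumption 1, with $m=d+1$ and $n=O(k+\mu+r+d)$, and a rational map $Z$ into $\mathbb R^{n+m}$ without poles in $(-\frac12,\frac12)^k$, with the following properties.*

*(a) The population coordinates of $Z(u)$ include $u_1,\dots,u_k$, and its first $d$ resource coordinates are $\omega(u)$. The state $z^*=Z(\mathbf 0)$ has $x=\mathbf 0$.*

*(b) For the single sensor $y=x_1$, the output from $z^*$ is $(1-e^{-t})/2$, and $\mathcal I(z^*)=Z(U)$.*

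*(c) If certain further nodes, called test nodes, are also measured, then still $\mathcal I(z^*)=Z(U)$. Moreover, near $z^*$, the states of $\mathbb R^{n+m}$ indistinguishable from $z^*$ are exactly those of $Z(V)$.*

*(d) For both outputs, $Dp(\mathbf 0)\xi=\mathbf 0$ implies $\mathcal O_N(z^*)\,DZ(\mathbf 0)\xi=\mathbf 0$ for all $N$.*

*If $p$ and $\omega$ have rational coefficients, then the model and $z^*$ are rational and computable in polynomial time.*

*Proof:* See Appendix. □

**Corollary 1.** *A nonempty compact set $S\subset[0,\infty)^d$ has the form*

$$
S=\{(w_1,\dots,w_d):\ (x,w)\in\mathcal I(z^*)\}
$$

*for some model satisfying Assumption 1, some $C$ and some $z^*\in\mathcal D$ if and only if $S$ is semialgebraic. In that case one can take $m=d+1$, $y=x_1$ and $z^*=(\mathbf 0,w^*)$, with output $(1-e^{-t})/2$.*

*Proof:* The output derivatives are polynomials in the initial state, so $\mathcal I(z^*)$ is the intersection of $\mathcal D$ with an algebraic set. Its projections are semialgebraic by the Tarski–Seidenberg theorem.

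Conversely, every closed semialgebraic set is a finite union $S=\bigcup_i\bigcap_j\{\Phi_{ij}\ge0\}$, with finitely many polynomials $\Phi_{ij}$ [15, Theorem 2.7.2]. The equations

$$
\lambda_{ij}^4=\Phi_{ij}(s)^2\ \ \text{for all }i,j,\qquad \prod_i\sum_j\big(\lambda_{ij}^2-\Phi_{ij}(s)\big)=0
$$

force $\lambda_{ij}^2=|\Phi_{ij}(s)|$. They define a compact algebraic set that projects onto $S$.

Adjoin monomials as new coordinates until all equations have degree at most two. Then translate and rescale. This gives a set $Y\subset\mathbb R^{k-1}$ that contains $\mathbf 0$, lies in the Euclidean ball $\|\xi\|\le\frac16$, and has $S$ as an affine image.

Substitute $\xi_i=u_i-u_k$ and add the equation $\|\xi\|^2=u_k^2$. The solutions with $u_k\ge0$ have $u_k=\|\xi\|$ and $u_i=\|\xi\|+\xi_i\in[0,\frac13]$. Hence $u\mapsto\xi$ maps $U$ onto $Y$, and Theorem 1(b) applies. □

Corollary 1 settles Question (i) for compact sets.

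**Remark 1.** In Theorem 1, the states of $\mathcal I(z^*)$ other than $z^*$ have infections at unmeasured nodes. They are legitimate competitors because the whole state is unknown, as it is in [1, Theorem 3], whose matrix has $n+m$ columns. Theorem 3(b) below applies even to an observer who knows that $x(0)=\mathbf 0$.

## IV. Limits of Observability Tests

### A. Computational Hardness

We need the following result.

**Lemma 1** [10, Theorem 7]. *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution with all variables in $[\frac12,2]$.*

**Theorem 2.** *Given a rational model satisfying Assumption 1, with $m=2$ and $y=x_1$, and a rational state $z^*=(\mathbf 0,w^*)\in\mathcal D$, it is $\forall\mathbb R$-hard to decide local weak observability at $z^*$. The same holds for deciding whether every state in $\mathcal I(z^*)$ has $w=w^*$. If several nodes may be measured, it also holds for local weak observability in $\mathbb R^{n+m}$.*

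*Proof:* Take a system as in Lemma 1. In the variables $u=(\rho,\xi,\lambda)$, replace its equations by $\xi_i=\rho$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=\rho^2$, respectively. For every $i$, add the equation

$$
(2\xi_i-\rho)(2\rho-\xi_i)=\lambda_i^2 .
$$

A real solution with $\rho=0$ has $-2\xi_i^2=\lambda_i^2$, so it is zero. A solution with $\rho\ne0$ gives a solution $\xi/\rho$ of the original system with entries in $[\frac12,2]$. Conversely, a solution of the original system gives a ray of nonnegative solutions with $\rho>0$.

Apply Theorem 1 with $d=1$ and $\omega(u)=\rho$. If the original system is unsolvable, then $V=\{\mathbf 0\}$ and all three properties hold. If it is solvable, then $\mathcal I(z^*)$ contains an arc from $z^*$ along which $w_1$ varies, and all three fail. □

### B. The Rank Condition

**Corollary 2.** *There exist a model satisfying Assumption 1 with $m=2$, a set of measured nodes, and a state $z^*=(\mathbf 0,w^*)$ such that $\mathcal I(z^*)=\{z^*\}$ and the model is locally weakly observable in $\mathbb R^{n+m}$ at $z^*$, while $\operatorname{rank}\mathcal O_N(z^*)<n+m$ for every $N$.*

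*Proof:* Apply Theorem 1(c) and (d) with $k=d=1$, $p(u)=u^2$ and $\omega(u)=u$. Here $V=\{0\}$ and $Dp(0)=0$, whereas $DZ(0)\ne\mathbf 0$ by (a). □

Theorem 2 and Corollary 2 answer Question (ii) negatively, assuming P ≠ NP for its second part.

**Remark 2.** The necessity claim in [1, Theorem 3] is derived from [14, Theorem 3.12]. That theorem assumes weak controllability, which (1) lacks because it has no inputs.

### C. The Number of Derivatives

Even when the rank condition eventually holds, the order at which it does can be exponential.

**Theorem 3.** *For every $k\ge2$ there is a model satisfying Assumption 1, with $n=2k+1$, $m=2$ and all rates in $\{0,\dots,5\}$, that has the following properties when two specified nodes are measured through their sum and all other nodes individually.*

*(a) $\mathcal I((\mathbf 0,w))=\{(\mathbf 0,w)\}$ for every $w\ge\mathbf 0$.*

*(b) For all distinct $\alpha,\beta\ge0$, the outputs from $(\mathbf 0,(\alpha,\beta))$ and $(\mathbf 0,(\beta,\alpha))$ first differ at $t=0$ in the derivative of order $2^k$.*

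*(c) For all $\alpha>0$, the matrix $\mathcal O_N(\mathbf 0,(\alpha,\alpha))$ has rank $n+m$ if and only if $N\ge2^k$.*

*Proof:* See Appendix. □

For instance, with 41 nodes and 40 sensors, the data determine which resource was contaminated, but the first million derivatives do not.

**Remark 3.** Consider a polynomial vector field of degree $\delta$ in dimension $M$. Along a trajectory through a nonsingular point, a polynomial of degree $d$ either vanishes identically or vanishes to order at most $2^{M+1}(d+(M-1)\delta)^M$ [16, Theorem 2]. Apply this to the output difference of two copies of (1); a pair of equilibria needs no derivatives. It follows that $2^{O((n+m)\log(n+m))}$ derivatives separate any two distinguishable states. Theorem 3 therefore answers Question (iii) up to a logarithmic factor in the exponent.

**Remark 4.** The delay in (c) is not confined to special contamination levels. The Appendix gives a variant in which, for *every* $w\ge\mathbf 0$ with $w_1>0$, the matrix $\mathcal O_N(\mathbf 0,w)$ has full rank if and only if $N\ge2^k-1$.

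## V. Example

Take $k=3$ and $\xi_i=u_i-u_3$ for $i=1,2$, with

$$
p_1=\xi_1^2+\xi_2^2-u_3^2,\qquad p_2=6u_3^2-\xi_1,\qquad \omega=(1+12\xi_1,\ 2+12\xi_2).
$$

On $U$, the point $\xi$ traces the circle $\|\xi\|^2=\xi_1/6$. The construction in the Appendix produces a network with 101 population nodes and three resources. An observer who records $x_1(t)=(1-e^{-t})/2$ learns about the first two resources exactly that

$$
(w_1(0)-2)^2+(w_2(0)-2)^2=1 .
$$

Every point of this circle is consistent with the record, and no other point is.

## VI. Conclusion

Under full measurements, observability of the layered networked SIWS model at a state with a healthy population is a linear problem. Under partial measurements, the indistinguishable states can encode arbitrary quadratic systems, the decision problem is $\forall\mathbb R$-hard, and exponentially many derivatives can be needed.

Our networks have exactly tuned, asymmetric rates, so the results do not exclude efficient tests for generic or specially structured networks. It remains open whether Theorem 1 holds for symmetric contact networks, and whether the problems in Theorem 2 belong to $\forall\mathbb R$.

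## Appendix

### Proof of Theorem 1

Write $\sigma=e^{-t}$, so that $d/dt=-\sigma\,d/d\sigma$. A function of time is called *rational* if it is a rational function of $\sigma$. Let $\mathcal E$ be the real linear span of

$$
\sigma,\qquad\sigma^2,\qquad\frac{\sigma^4}{(1+\theta\sigma)^2},\qquad\frac{\sigma^4}{(1+\theta\sigma)^3}\qquad(-\tfrac13\le\theta\le1).
$$

Every element of $\mathcal E$ vanishes at $\sigma=0$. Collecting terms with equal $\theta$ shows that each of its poles in $\mathbb C$ has order two or three. Thus *no element of $\mathcal E$ has a simple pole in $\mathbb C$*.

A *district* consists of five population nodes driven by a signal $h$:

$$
\begin{aligned}
\dot a&=-\tfrac34a+(1-a)(a+\tfrac12h), &\qquad \dot g&=-g+(1-g)\,2h,\\
\dot b&=-2b+(1-b)(3a+h), & \dot v&=-\tfrac12v+(1-v)h,\\
\dot c&=-3c+(1-c)\,2a .
\end{aligned}\tag{2}
$$

Put $\psi(v)=2v(1-v)$, and let $\Gamma$ be the curve

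$$
a=\frac{v}{2(1-v)},\qquad b=v,\qquad c=v^2,\qquad g=\psi(v)\qquad(v\ne1).
$$

The proof rests on two lemmas. The first says that two linear identities confine a district to this nonlinear curve.

**Lemma 2.** *Consider (2) with $h\equiv\frac12$.*

*(i) If $\dot v=\frac12-v$ and $v\neq1$, then the corresponding point of $\Gamma$ solves (2).*

*(ii) A real solution on a time interval lies on $\Gamma$ if and only if $b-v\equiv0$ and $2c+g-2v\equiv0$.*

*(iii) For every solution starting in $[0,1]^5$, the functions $b-\frac12$, $c-\frac14$, $g-\frac12$ and $v-\frac12$ belong to $\mathcal E$.*

*Proof:* Three of the equations reduce to $\dot v=\frac12-v$, $\dot g=1-2g$ and $\dot a=\frac14-a^2$.

(i) On $\Gamma$, the right-hand sides for $a,b,c,g$ equal

$$
\frac{1-2v}{4(1-v)^2},\qquad \tfrac12-v,\qquad v-2v^2,\qquad(1-2v)^2 .
$$

These are the $v$-derivatives of the four coordinates, multiplied by $\frac12-v$.

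(ii) Both identities hold on $\Gamma$. Conversely, $b\equiv v$ gives $\frac12-v=-2v+(1-v)(3a+\frac12)$, that is, $2a(1-v)=v$. Hence $v\ne1$, and $a$ is as on $\Gamma$.

By (i), the deviations $\tilde c=c-v^2$ and $\tilde g=g-\psi(v)$ satisfy $\dot{\tilde c}=-(3+2a)\tilde c$ and $\dot{\tilde g}=-2\tilde g$. The second identity reads $2\tilde c+\tilde g\equiv0$, and differentiating it gives $(1+2a)\tilde c\equiv0$. Since $1+2a=1/(1-v)\ne0$, both deviations vanish.

(iii) The claim is immediate for $v$ and $g$. Since $a(0)\in[0,1]$, there is $\theta\in[-\frac13,1]$ with

$$
a=\frac1{1+\theta\sigma}-\frac12=\frac{\bar v}{2(1-\bar v)},\qquad \bar v=\frac{1-\theta\sigma}2 .
$$

Given $a$, the equations for $b$ and $c$ are linear. By (i), they have the particular solutions $\bar v$ and $\bar v^2$. Their homogeneous parts are

$$
\dot E=-\Big(1+\frac3{1+\theta\sigma}\Big)E,\qquad \dot E=-\Big(2+\frac2{1+\theta\sigma}\Big)E .
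$$

These are solved by $\sigma^4/(1+\theta\sigma)^3$ and $\sigma^4/(1+\theta\sigma)^2$, respectively. □

The second lemma lets one measurement enforce many identities.

**Lemma 3.** *Let $\epsilon_1,\dots,\epsilon_T\in\mathcal E$, and let $s_\ell^\pm$ solve $\dot s_\ell^\pm=\frac12-(1\pm\epsilon_\ell)s_\ell^\pm$ for $t\ge0$. If $\sum_\ell(s_\ell^++s_\ell^-)$ is rational, then every $\epsilon_\ell$ is zero.*

*Proof:* Let $\varphi_1,\varphi_2,\dots$ be the distinct functions among the $\pm\epsilon_\ell$. Let $\bar s_i$ be the average of those $s_\ell^\pm$ for which $\pm\epsilon_\ell=\varphi_i$. Then $\dot{\bar s}_i=\frac12-(1+\varphi_i)\bar s_i$, and a combination of all the $\bar s_i$ with positive coefficients is rational.

We first show that every $\bar s_i$ is rational. Otherwise there is a nonempty set $I$ of indices of nonrational $\bar s_i$, and nonzero rational functions $F_i$, such that $\sum_{i\in I}F_i\bar s_i$ is rational. Choose $I$ of least size. Then $|I|\ge2$, so we may assume $1,2\in I$ and $F_1=1$. Applying $d/dt+1+\varphi_1$ shows that

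$$
\sum_{i\in I\setminus\{1\}}\big(\dot F_i+(\varphi_1-\varphi_i)F_i\big)\bar s_i
$$

is rational. By minimality all its coefficients vanish. In particular $\varphi_2-\varphi_1=-\sigma F_2'/F_2$, where the prime denotes $d/d\sigma$.

The right-hand side has a simple pole at every zero or pole of $F_2$ in $\mathbb C\setminus\{0\}$, whereas the left-hand side lies in $\mathcal E$. So $F_2$ is a multiple of a power of $\sigma$, and $\varphi_2-\varphi_1$ is constant. This constant is zero, by evaluation at $\sigma=0$, which contradicts $\varphi_1\ne\varphi_2$.

Now suppose that some $\epsilon=\epsilon_\ell$ is nonzero, and hence nonconstant. By the first step there are nonzero rational functions $\bar s_\pm$ with

$$
1\pm\epsilon=\frac{\frac12+\sigma\bar s_\pm'}{\bar s_\pm}.\tag{3}
$$

A pole of $\bar s_\pm$ in $\mathbb C\setminus\{0\}$ would be a simple pole of $\epsilon$. A pole of order $j$ at $0$ would give $1=-j$ in (3). Hence $\bar s_\pm$ are polynomials, and they are nonconstant because $\epsilon$ is.

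Letting $\sigma\to\infty$ gives $1\pm\epsilon(\infty)=\deg\bar s_\pm$. So both degrees equal one, and $\epsilon(\infty)=0$. By (3), $\epsilon$ has at most a simple pole, and therefore none. It is thus a polynomial vanishing at infinity, so $\epsilon=0$, a contradiction. □

We now prove the theorem in three parts.

*Part 1: Construction.* Let $P$ be the set of pairs $ij$, with $1\le i\le j\le k$, such that $i=j$ or $u_iu_j$ occurs in $p$. Put $J=\{0\}\cup[k]\cup P$, and extend $u$ by $u_0=0$ and $u_{ij}=u_i+u_j$. The identities

$$
4u_iu_j=\psi(u_i)+\psi(u_j)-\psi(u_{ij}),\qquad 4u_i=4\psi(u_i)-\psi(u_{ii})
$$

give constants $M_{ij}$ with $p_i(u)=\sum_{j\in J\setminus\{0\}}M_{ij}\psi(u_j)$. Write $\omega_i(u)=\omega_{i0}+\sum_{j=1}^k\omega_{ij}u_j$, and set

$$
T=2|J|+|P|+r+d+1,\qquad K=2|J|+T,
$$

$$
\gamma=2|J|+\sum_{i=1}^d\sum_{j=0}^k|\omega_{ij}|,\qquad R=K+m\gamma .
$$

The population consists of one district $(a_j,b_j,c_j,g_j,v_j)$ for each $j\in J$, and of the *test nodes* $x_\ell^\pm$ for $\ell\in[T]$. Thus $n=5|J|+2T$. The measured node, called node 1 in the theorem, is $v_0$. All districts are driven by the linear form

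$$
h=\frac1{2R}\Big[\sum_{j\in J}(b_j+2c_j+g_j+v_j)+\sum_{\ell=1}^T(x_\ell^++x_\ell^-)+\sum_{i=1}^mw_i\Big].\tag{4}
$$

The resources obey $\dot w_i=-w_i+2\gamma h$. This has the form (1), with $C_w\ge0$ and

$$
A_w=\frac\gamma R(\mathbf 1\mathbf 1^\top-mI),\qquad D_w=\frac KR I .
$$

Let $L_1,\dots,L_T$ be the following linear forms in the state:

$$
b_j-v_j\quad\text{and}\quad2c_j+g_j-2v_j\qquad(j\in J),\tag{5}
$$

$$
v_{ij}-v_i-v_j+v_0\qquad(ij\in P),\tag{6}
$$

$$
\sum_{j\in J\setminus\{0\}}M_{ij}(g_j-g_0)\qquad(i\in[r]),\tag{7}
$$

$$
w_i-2\gamma v_0-2\omega_{i0}(h-v_0)-\sum_{j=1}^k\omega_{ij}(v_j-v_0)\qquad(i\in[d]),\tag{8}
$$

$$
\sum_{\ell=1}^T(x_\ell^++x_\ell^--2v_0).\tag{9}
$$

Let $\Lambda$ be the largest absolute value of a coefficient in these forms, after expanding $h$, and put $\eta=1/(4R\Lambda)$. The test nodes obey

$$
\dot x_\ell^\pm=-\tfrac12x_\ell^\pm+(1-x_\ell^\pm)(h\pm\eta L_\ell).\tag{10}
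$$

No $L_\ell$ involves an $a_j$, and every other variable has coefficient at least $1/(2R)$ in $h$. Hence $h\pm\eta L_\ell$ has positive coefficients on exactly the same variables as $h$, and no negative ones.

Every node other than the $a_j$ acts on $v_0$, and $a_j$ acts on $b_j$. In turn, $v_0$ acts on every node other than the $c_j$, and $a_j$ acts on $c_j$. So $B_f$ is irreducible and Assumption 1 holds.

Define $Z(u)$ as follows. District $j$ is the point of $\Gamma$ with $v_j=u_j$, all test nodes are zero, and

$$
w_i=\omega_i(u)\quad(i\in[d]),\qquad w_m=R-4\sum_{j\in J}u_j-\sum_{i=1}^d\omega_i(u).
$$

Property (a) and the bounds on size and running time are immediate.

A point of $\Gamma$ lies in $[0,1]^5$ exactly when $0\le v\le\frac23$. Since $u_{ii}=2u_i$, this holds in all districts exactly when $u\in[0,\frac13]^k$. For such $u$, the choice of $\gamma$ gives $w_m\ge0$. Consequently, whenever $p(u)=\mathbf 0$ and $Z(u)$ is defined,

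$$
Z(u)\in\mathcal D\iff u\in U.\tag{11}
$$

*Part 2: The states in $Z(V)$ are indistinguishable.* For $u\in(-\frac12,\frac12)^k$, define a path $\zeta(t;u)$ starting at $Z(u)$. Keep every district on $\Gamma$, and set

$$
v_j=\frac{1-\sigma}2+u_j\sigma,\qquad x_\ell^\pm=\frac{1-\sigma}2,\qquad w_i=\gamma(1-\sigma)+w_i(0)\sigma .
$$

On $\Gamma$ we have $b+2c+g+v=4v$. The bracket in (4) therefore equals $R(1-\sigma)+R\sigma$, so $h\equiv\frac12$. The resource equations hold, and the district equations hold by Lemma 2(i).

The forms (5), (6), (8) and (9) vanish along the path. Since $g_j-g_0=\psi(u_j)\sigma^2$, the $i$th form in (7) equals $p_i(u)\sigma^2$. Thus $\zeta$ satisfies every equation of the model, apart from residuals $\pm\frac12\eta(1+\sigma)\sigma^2p_i(u)$ at the test nodes attached to (7).

For $u\in V$ these residuals vanish, so $\zeta$ is the solution from $Z(u)$. Its coordinates $v_0$ and $x_\ell^\pm$ all equal $(1-\sigma)/2$. Hence $Z(u)$ is indistinguishable from $z^*$ for both outputs.

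If $Dp(\mathbf 0)\xi=\mathbf 0$, the residuals have zero derivative in the direction $\xi$ at $u=\mathbf 0$. Then $D_u\zeta(t;\mathbf 0)\xi$ solves the variational equation along the solution from $z^*$. It starts at $DZ(\mathbf 0)\xi$, and its measured coordinates are identically zero. This proves (d).

*Part 3: There are no other indistinguishable states.* Consider a solution in $\mathcal D$ with $v_0=(1-\sigma)/2$. We claim that

$$
h\equiv\tfrac12,\qquad L_\ell\equiv0,\qquad x_\ell^\pm(0)=0\qquad(\ell\in[T]).\tag{12}
$$

The equation for $v_0$ gives $h\equiv\frac12$. By Lemma 2(iii) and the resource equations, the functions

$$
b_j-\tfrac12,\qquad c_j-\tfrac14,\qquad g_j-\tfrac12,\qquad v_j-\tfrac12,\qquad w_i-\gamma
$$

lie in $\mathcal E$. By (4) and the value of $R$, so does $\sum_\ell(x_\ell^++x_\ell^-)-T$.

The forms (5)–(9) involve the test nodes only through their sum. Each is a linear combination of the functions just listed, with no constant term. Hence $\eta L_\ell\in\mathcal E$.

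By (10), the functions $s_\ell^\pm=1-x_\ell^\pm$ satisfy $\dot s_\ell^\pm=\frac12-(1\pm\eta L_\ell)s_\ell^\pm$, and their sum is rational. Lemma 3 gives $L_\ell\equiv0$ for all $\ell$. Evaluating (9) at $t=0$ and using nonnegativity gives $x_\ell^\pm(0)=0$. This proves (12).

If the test nodes are measured too, then (12) holds near $t=0$ for every indistinguishable state in $\mathbb R^{n+m}$. Indeed, each measured node equals $(1-\sigma)/2$, so it starts at zero and its force equals $\frac12$.

In either case, put $u_j=v_j(0)$ for $j\in J$. By (5) and Lemma 2(ii), every district lies on $\Gamma$. At $t=0$, the forms (6), (7) and (8) give $u_{ij}=u_i+u_j$, $p(u)=\mathbf 0$ and $w_i(0)=\omega_i(u)$. The identity $h=\frac12$ then determines $w_m(0)$. The initial state is therefore $Z(u)$.

If this state lies in $\mathcal D$, then $u\in U$ by (11). If it is close to $z^*$, then $u$ is small and $u\in V$. Together with Part 2, this proves (b) and (c). □

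### Proof of Theorem 3

We repeatedly use the following consequence of variation of constants. If $A(t)$ is continuous and $\xi(0)=\mathbf 0$, then

$$
\dot\xi=A(t)\xi+\xi_0t^\nu+O(t^{\nu+1})\quad\Longrightarrow\quad\xi=\frac{\xi_0\,t^{\nu+1}}{\nu+1}+O(t^{\nu+2}).\tag{13}
$$

*Part 1: Construction.* The population nodes are $x_0$ and $x_j^\pm$ for $j\in[k]$, all with healing rate one. The resources obey

$$
\dot w_1=-w_1+(w_2-w_1)+x_0,\qquad\dot w_2=-w_2+(w_1-w_2)+x_0 .
$$

Define the linear forms

$$
h=3\cdot\mathbf 1^\top z,\qquad\Delta=w_1-w_2,\qquad\epsilon_1=w_1+w_2,\qquad\epsilon_{j+1}=2x_0-x_j^+-x_j^- .
$$

Put $\phi_j=\epsilon_j$ for $j<k$, and $\phi_k=\epsilon_k+\Delta$. The force on $x_0$ is $h$, and the force on $x_j^\pm$ is $h\pm\phi_j$. All coefficients of these forces lie in $\{1,\dots,5\}$, so Assumption 1 holds. The pooled measurement is $x_k^++x_k^-$.

With $\pi_j=x_j^+-x_j^-$, the model gives the exact identities

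$$
\begin{aligned}
\dot\pi_j&=-(1+h)\pi_j+(2-x_j^+-x_j^-)\phi_j,\\
\dot\epsilon_{j+1}&=-(1+h)\epsilon_{j+1}+\pi_j\phi_j .
\end{aligned}\tag{14}
$$

Suppose that $x(0)=\mathbf 0$ and $\epsilon_1(0)>0$. If $j<k$ and $\epsilon_j$ has leading term $\lambda t^i$, then (13) and (14) show that $\epsilon_{j+1}$ has leading term $\lambda^2t^{2i+2}/(i+1)^2$. By induction,

$$
\epsilon_k=\kappa t^\nu+O(t^{\nu+1}),\qquad\nu=2^k-2,\tag{15}
$$

where $\kappa>0$ depends only on $k$ and $\epsilon_1(0)$.

Use the linear coordinates $\bar z=(y,\epsilon_1)$, $\pi=\pi_k$ and $\Delta$. The forms $h$ and $\epsilon_j$ depend only on $\bar z$. Hence $\dot\Delta=-3\Delta$, and

$$
\dot{\bar z}=G(\bar z)-Q\,\mathbf e,\qquad Q=\pi(\epsilon_k+\Delta),\tag{16}
$$

where $G$ is polynomial and $\mathbf e$ is the unit vector of the pooled measurement.

*Part 2: Proof of (b) and (a).* Let primes denote the solution from $(\mathbf 0,(\beta,\alpha))$, and put $\tilde\pi=-\pi'$. Note that $\Delta'=-\Delta$. The triple $(\bar z',\tilde\pi,\Delta)$ starts at the same point as $(\bar z,\pi,\Delta)$. It obeys the same equations, with $\phi_k$ replaced by $\Delta-\epsilon_k'$.

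By (15), this replacement lowers the right-hand side for $\pi$ by $4\kappa t^\nu+O(t^{\nu+1})$, and changes that for $\bar z$ by $O(t^{\nu+1})$. So (13) gives

$$
\pi-\tilde\pi=\frac{4\kappa\,t^{\nu+1}}{\nu+1}+O(t^{\nu+2}).
$$

Both $\pi$ and $\tilde\pi$ equal $2(\alpha-\beta)t+O(t^2)$. Therefore

$$
Q-Q'=(\pi-\tilde\pi)\Delta+\pi\epsilon_k+\tilde\pi\epsilon_k'=4\kappa(\alpha-\beta)\frac{\nu+2}{\nu+1}\,t^{\nu+1}+O(t^{\nu+2}).
$$

Applying (13) to the difference of the two instances of (16) yields

$$
\bar z-\bar z'=-\frac{4\kappa(\alpha-\beta)}{\nu+1}\,t^{\nu+2}\,\mathbf e+O(t^{\nu+3}).
$$

Since $\nu+2=2^k$, this proves (b).

For (a), a state in $\mathcal D$ with $y(0)=\mathbf 0$ has $x=\mathbf 0$. Its output determines $\dot x_0(0)=3(w_1+w_2)$ and, by (14), $\ddot\epsilon_{k+1}(0)=2(w_1-w_2)^2$. This fixes $w$ up to exchanging its entries, and (b) excludes the exchange when the entries differ.

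*Part 3: Proof of (c).* Along the solution from $(\mathbf 0,(\alpha,\alpha))$ we have $\Delta\equiv0$ and $\pi=2\kappa t^{\nu+1}/(\nu+1)+O(t^{\nu+2})$. Let hats denote a nonzero solution of the variational equation. Its initial value lies in $\ker\mathcal O_N$ exactly when $\hat y=O(t^{N+1})$.

Suppose that $\hat y=O(t^2)$. Then $\hat y(0)=\mathbf 0$ and $0=\dot{\hat x}_0(0)=3\hat\epsilon_1(0)$. So it suffices to consider variations with $\hat{\bar z}(0)=\mathbf 0$. For these, (13) and (16) show that the order of vanishing of $\hat y$ exceeds by one that of

$$
\hat Q=\epsilon_k\hat\pi+\pi(\hat\epsilon_k+\hat\Delta).
$$

If $\hat\pi(0)\ne0$, then $\hat Q$ has order $\nu$. Otherwise we may normalize $\hat\Delta(0)=1$. Then $\hat\pi=2t+O(t^2)$, and $\hat Q$ has leading term $2\kappa\frac{\nu+2}{\nu+1}t^{\nu+1}$. The largest order of $\hat y$ over all nonzero variations is thus exactly $\nu+2=2^k$, which proves (c). □

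### Proof of Remark 4

In the preceding construction take $\epsilon_1=w_1$ and $\phi_k=\epsilon_k$, and use the coordinates $\bar z=(y,w_1,w_2)$ and $\pi$. Equation (15) holds whenever $w_1(0)>0$, and (16) holds with $Q=\pi\epsilon_k$.

If $\hat y=O(t^2)$, then $\dot{\hat x}_0(0)=3(\hat w_1(0)+\hat w_2(0))$ and $\dot{\hat\pi}_1(0)=2\hat w_1(0)$ both vanish. Hence $\hat{\bar z}(0)=\mathbf 0$, which leaves the single direction $\hat\pi(0)\ne0$. In that direction $\hat Q$ has order $\nu$, so $\hat y$ has order exactly $2^k-1$. □
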